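\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Full Spark of Random Sparse Step-Frequency Radar from One Linear Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main recovery guarantee for the random sparse step-frequency radar (RaSSteR) of Mishra, Mulleti and Eldar says that the measurement matrix of $N$ pulses has spark $N+1$ with probability one. We give a short, self-contained proof. For one particular linear sweep of the carrier, the matrix consists of consecutive rows of a Fourier matrix, so all its maximal minors are Vandermonde determinants. Randomizing the carriers one at a time almost surely keeps these minors nonzero, because a nonzero polynomial in one variable has finitely many roots. The argument covers all grid sizes and all independent carriers with continuous distribution functions. It also avoids a false intermediate claim in the original proof.
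\end{abstract}

\section{Introduction}
\label{sec:intro}
A step-frequency radar obtains fine range resolution by combining narrowband pulses sent on different carriers. Drawing the carriers at random helps it separate range from Doppler, and drawing them from a few subbands lets it stay clear of other emitters. The random sparse step-frequency radar (RaSSteR) of Mishra, Mulleti and Eldar \cite{rasster} does both. Each coarse range bin then supplies only $N$ samples, one per pulse, from which targets must be located on a much larger $P\times Q$ range-Doppler grid.

The number of targets that these samples determine is governed by the \textit{spark} of the measurement matrix, the size of its smallest linearly dependent set of columns \cite{donoho}. Theorem~1 of \cite{rasster} asserts that the spark is almost surely $N+1$, the largest possible value. In this paper, we derive that theorem directly from the Vandermonde determinant.

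\subsection{Prior Art on Spark Guarantees}
\label{subsec:prior}
Huang \textit{et al.} \cite[Theorem~4]{huang} obtained spark $N+1$ when $Q=N$ and the carriers are uniform over one full band. We could consult the statement of their result but not its proof, so our comparison with it concerns scope only (Table~\ref{tbl:prior}).

The proof for general grids and subbands in \cite{rasster} is an induction on the order of a minor, with a $2\times2$ computation followed by a cofactor expansion. It aims to show that every square submatrix is almost surely invertible. This stronger statement is false in general (Section~\ref{subsec:spark}). For a different matrix, which arises from random phase coding, Liu \textit{et al.} \cite{liu} show by an induction with cases that each relevant minor is a nonzero multivariate polynomial. They then invoke a lemma on the Haar measure of its zero set.

The method closest to ours comes from harmonic retrieval. Jiang, Sidiropoulos and ten Berge \cite{jiang} prove that generic Khatri-Rao products have full Kruskal rank by choosing parameters that make the product a Vandermonde matrix; see also the account in \cite{tensor}. We borrow this idea. Their theorem does not apply here, since it gives each column its own random generators. In RaSSteR, the columns lie on a fixed grid and there is one random number per row. Vandermonde matrices are also standard examples of full spark frames \cite{alexeev}, and counting roots one variable at a time is the familiar mechanism of the Schwartz-Zippel lemma \cite{schwartz}.

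\begin{table}[t]
\centering
\caption{Scope of the almost sure spark statements}
\label{tbl:prior}
\begin{tabular}{l|c|l}
\hline
Work & Doppler grid & Carriers\\
\hline\hline
\cite{huang} & $Q=N$ & i.i.d., uniform on a full band\\
\cite{rasster} & Any $Q$ & i.i.d., uniform on subbands\\
This paper & Any $Q$ & Independent, without atoms\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
\label{subsec:contrib}
\noindent\textbf{1) One substitution for all maximal minors.} We observe that the carriers alone provide enough freedom to reach a Vandermonde matrix. A linear sweep of slope $1/Q$ merges the two grid indices $(p,q)$ into the single frequency $p+Pq$. No smaller minors, cofactors or cases have to be examined.\\
\textbf{2) The full theorem from elementary facts.} The rest of the proof counts roots in one variable and quotes no result on multivariate zero sets. It requires neither uniform nor identically distributed carriers.

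Section~\ref{sec:model} recalls the model. Section~\ref{sec:perf} contains the theorem and its proof, followed by a comment on the separate coherence claim of \cite{rasster}. Section~\ref{sec:summ} is a summary.

We write vectors and matrices in bold, and $\mathrm{j}=\sqrt{-1}$. The number of nonzero entries of $\mathbf{x}$ is $\|\mathbf{x}\|_0$. A real random variable $d$ is \textit{atomless} if $\mathbb{P}(d=t)=0$ for every $t\in\mathbb{R}$. Such a variable almost surely avoids any given countable set.

\section{Problem Formulation}
\label{sec:model}
Pulse $n$ is sent on the carrier $f_c+d_n\Delta f$, where $f_c$ is the base frequency and $\Delta f$ is the step size. In the model of \cite{rasster}, the noiseless samples from one coarse range bin are $\mathbf{y}=\mathbf{A}\mathbf{x}$. Here $\mathbf{x}\in\mathbb{C}^{PQ}$ lists the target amplitudes on the grid, and $\mathbf{A}=\mathbf{A}(d_0,\ldots,d_{N-1})$ is the $N\times PQ$ matrix
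\begin{align}
\mathbf{A}[n,(p,q)]=e^{-\mathrm{j}2\pi\left(\frac{p\,d_n}{P}+\frac{qn}{Q}\right)},
\label{eq:A}
\end{align}
with pulse index $0\le n<N$, range index $0\le p<P$ and Doppler index $0\le q<Q$. This formula makes sense for all real $d_n$.

In \cite[Theorem~1]{rasster}, the $d_n$ are independent and uniform on a finite union of intervals $\mathcal{I}\subset\mathbb{R}$ of total length $|\mathcal{I}|>0$. In particular, they are atomless. The goal is to recover a sparse $\mathbf{x}$ from $\mathbf{y}$ in the underdetermined regime $N<PQ$.

\section{Performance Analyses}
\label{sec:perf}

\subsection{Spark}
\label{subsec:spark}
The following statement contains \cite[Theorem~1]{rasster}.

\begin{theorem}
\label{thm:spark}
Let $N\le PQ$, and let $d_0,\ldots,d_{N-1}$ be independent atomless real random variables. With probability one, every $N$ columns of the matrix $\mathbf{A}$ in \eqref{eq:A} are linearly independent. In particular, if $N<PQ$, then $\mathrm{Spark}(\mathbf{A})=N+1$ with probability one.
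\end{theorem}

\begin{IEEEproof}
There are finitely many sets of $N$ columns, so it suffices to treat one, say $(p_1,q_1),\ldots,(p_N,q_N)$. Let $D(t_0,\ldots,t_{N-1})$ be the determinant of these columns of $\mathbf{A}(t_0,\ldots,t_{N-1})$.

Start with the linear sweep $t_n=n/Q$. The entry in row $n$ and column $(p_k,q_k)$ is then
\begin{align}
w_k^{\,n},\qquad\text{where}\quad w_k=e^{-\mathrm{j}2\pi\frac{p_k+Pq_k}{PQ}}.
\label{eq:sweep}
\end{align}
The integers $p_k+Pq_k$ are distinct and lie in $\{0,\ldots,PQ-1\}$, so the $w_k$ are distinct. By Vandermonde's formula, $D=\prod_{k<l}(w_l-w_k)\ne0$ at this sweep.

Now replace $n/Q$ by $d_n$ for $n=0,\ldots,N-1$ in turn. At step $n$, condition on $d_0,\ldots,d_{n-1}$ and suppose that the determinant is still nonzero. By \eqref{eq:A}, the function
\begin{align}
t\mapsto D\left(d_0,\ldots,d_{n-1},\,t,\,\tfrac{n+1}{Q},\ldots,\tfrac{N-1}{Q}\right)
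\label{eq:slice}
\end{align}
is a polynomial in $z=e^{-\mathrm{j}2\pi t/P}$, and it is nonzero at $t=n/Q$. It therefore vanishes for only finitely many $z$, and hence for only countably many $t$. Since $d_n$ is atomless and independent of $d_0,\ldots,d_{n-1}$, it almost surely avoids these values. Thus the determinant almost surely stays nonzero through all $N$ steps, which gives $D(d_0,\ldots,d_{N-1})\neq0$.

The value of the spark follows because any $N+1$ vectors in $\mathbb{C}^N$ are dependent.
\end{IEEEproof}

The sweep $n/Q$ is never transmitted and need not lie in $\mathcal{I}$. It serves only to show that the polynomials \eqref{eq:slice} are nonzero. This is why the positions and widths of the subbands play no role. If $N\ge PQ$, Theorem~\ref{thm:spark} applied to the first $PQ$ rows shows that $\mathbf{A}$ almost surely has no dependent set of columns at all.

Recovery of $N/2$ targets follows by the usual argument \cite{donoho}. Suppose that $\mathbf{A}\mathbf{x}'=\mathbf{A}\mathbf{x}$ and $\|\mathbf{x}'\|_0\le\|\mathbf{x}\|_0\le N/2$. Then $\mathbf{x}-\mathbf{x}'$ is a null vector with at most $N$ nonzero entries, so it is zero. Hence, almost surely, every scene with at most $N/2$ targets is the unique sparsest solution of its measurement equations.

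For i.i.d.\ carriers and $N,P\ge2$, the absence of atoms is also necessary. If there is an atom, all the $d_n$ coincide with positive probability, and the columns $(0,0)$ and $(1,0)$ are then proportional. The probability-one guarantee thus holds for the continuous draws used in \cite[Theorem~1]{rasster}, but not for i.i.d.\ draws from the integer steps with which \cite{rasster} introduces the waveform.

Finally, the theorem does not extend to all square submatrices, as the induction in \cite{rasster} would have it. For even $Q$ and $N\ge3$, rows $0,2$ and columns $(0,0),(0,Q/2)$ form the all-ones $2\times2$ matrix for every choice of carriers. The cofactor expansion there has a further gap. Columns with the same $p$ contribute to the same power of $z$, so nonzero cofactors alone do not rule out cancellation. In the proof above, the known nonzero value at $t=n/Q$ rules it out.

\subsection{Mutual Coherence}
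\label{subsec:coh}
Theorem~\ref{thm:spark} concerns noiseless uniqueness and gives no bound on the coherence $\mu(\mathbf{A})$, the largest modulus of a normalized inner product of two distinct columns. A separate claim, \cite[Theorem~3]{rasster}, is that $\mu(\mathbf{A})\le1/(2K-1)$ with probability at least $1-\delta$ whenever
\begin{align}
2K-1\le\min\left\{\sqrt{\frac{N}{2\log\frac{2(P-1)(Q-1)}{\delta}}},\ \pi|\mathcal{I}|\right\}.
\label{eq:cond}
\end{align}
We do not reprove this claim, because it fails for unrestricted grids. If $Q=2N$, the columns $(0,0)$ and $(0,1)$ give, for all carriers,
\begin{align}
\mu(\mathbf{A})\ge\frac1N\left|\sum_{n=0}^{N-1}e^{-\mathrm{j}\pi n/N}\right|
=\frac{1}{N\sin\frac{\pi}{2N}}\ge\frac2\pi>\frac13.
\end{align}
Yet \eqref{eq:cond} holds with $K=2$, $N=200$, $P=2$, $Q=400$, $\delta=1/2$ and $|\mathcal{I}|\ge1$. The maximum estimated in \cite{rasster} omits pairs of columns that share a range index. The spark guarantee does not depend on this claim.

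\section{Summary}
\label{sec:summ}
At the sweep $d_n=n/Q$, the RaSSteR matrix consists of the first $N$ rows of the $PQ$-point Fourier matrix, up to the order of its columns. It therefore has full spark, and it almost surely keeps full spark as each carrier is replaced by an independent atomless draw. This proves the guarantee of \cite{rasster} for $N/2$ targets, for all grid sizes and subband patterns.

\end{document}
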